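# Learning Mixtures of Top-$k$ Mallows Models from Single Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models describe populations with several customer types. A seller, however, usually sees one purchase per customer, and neither her ranking nor her type. Haddadan and Ahmadian showed how to learn the center of one top-$k$ Mallows model from such choices, and left mixtures open. We solve this problem for the unweighted top-$k$ model, including the classical Mallows model, with any fixed number $m$ of types and $k\ge\mathrm{poly}(m)$. The decay parameters are unknown and may coincide.

We give: (1) an algorithm that recovers all centers, decays and mixing weights from assortments of $O(m)$ products, in polynomial time unless two types with nearly equal decay share a long stretch of their centers; (2) an active version that needs only $O(n\log^2 n)$ choices in the classical model with $n$ products; (3) a proof, with no separation assumption, that choices determine every decay exactly and every center up to $O(m^2)$ adjacencies; and (4) lower bounds showing that some ambiguity is unavoidable and that the cost must be exponential in the length of a shared stretch.

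## 1 Introduction

A choice model predicts which product a customer selects from an *assortment*. Customers differ, so choice models are usually mixtures, and their components describe the segments of a market. Mixtures of Mallows models predict choices well (Désir et al., 2021). Their top-$k$ version (Chierichetti et al., 2018a) also allows a customer to rank only her favorite products.

Haddadan and Ahmadian (2025) developed the top-$k$ model as a choice model. They learn the center of a single type from choices. For several types they first cluster complete top-$k$ lists, and they name parameter learning for mixtures as an open direction.

There is a good reason to doubt that choices suffice. Without noise, the equal mixture of the rankings $1234$ and $2143$ has the same choice probabilities as the equal mixture of $1243$ and $2134$ (Fishburn, 1998). We show that Mallows noise removes almost all of this ambiguity. For example, two types with centers $123456\cdots$ and $214365\cdots$ cannot be identified without noise, but can be learned in polynomial time at any fixed noise level. Noise ties together products that are close in a center, so each center can be read off piece by piece.

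### 1.1 Related Work

**Choice modeling.** Choice probabilities determine the law of the set of items ranked above a given item (Block and Marschak, 1960). This is our starting point. Farias et al. (2013) recover sparse mixtures of noiseless rankings from exact data under conditions on the rankings and their weights. For multinomial logits, Chierichetti et al. (2018b) learn uniform mixtures of two components, and Zhang et al. (2022) prove generic identifiability for two components. Oh and Shah (2014) allow more components but use several comparisons per customer.

**Mallows model.** Given complete rankings, Awasthi et al. (2014) learn mixtures of two Mallows models. Liu and Moitra (2018) learn any fixed number $m$ of components when $n\ge10m^2$, and Mao and Wu (2022) obtain logarithmic sample complexity for a common known decay. Collas and Irurozki (2021) study concentric mixtures observed through top-$k$ lists. All of these results use many comparisons from each customer. Désir et al. (2021) and Haddadan and Ahmadian (2025) compute choice probabilities from known parameters. We know of no published guarantee for recovering a Mallows mixture from single choices, even with two components.

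Several ingredients come from earlier work. Liu and Moitra isolate a component using a product of two-dimensional test vectors, each of which cancels one other component. We show that such products can be built from choices on small assortments. Our exchange formula is a top-$k$ form of the stagewise factorization of Fligner and Verducci (1986); related product formulas appear in Awasthi et al. (2014) and Bufetov and Chen (2024). Shared stretches play the role that repeats play in sequence assembly (Ukkonen, 1992).

### 1.2 Summary of Contributions

Let $B$ bound the decays. Let $\ell$ bound the length of a stretch on which two types with nearly equal decay nearly agree (Definition 2.1).

1. *Learning the mixture:* UNMIx from CHoices (UnMiCh) recovers all parameters using assortments of at most $8m+4$ products. For fixed $m$, it is polynomial whenever $B\ell=O(\log n)$ (Theorem 4.1).
2. *Active learning:* With the other parameters fixed, $O((n+k\log n)\log n)$ adaptive choices suffice in the classical model and in the unit-weight model of Haddadan and Ahmadian (Theorem 4.3).
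3. *Identifiability:* For arbitrary mixtures, choices determine all decays, and all centers up to $O(m^2)$ adjacencies (Theorem 5.1).
4. *Lower bounds:* Exact identifiability can fail. Even two types can require $e^{\Omega(B\ell)}/k^3$ choices from unrestricted assortments, so the condition $B\ell=O(\log n)$ is best possible (Theorem 5.2).

## 2 Preliminaries and Definitions

Let $[n]$ be the products and $N=[n]\cup\{\varnothing\}$, where $\varnothing$ is the no-purchase option. A top-$k$ list $\tau$ is a sequence of $k$ distinct items of $N$. We also write $\tau$ for its set of items. Let $r_\tau(b)$ be the position of $b$, with $r_\tau(b)=k+1$ if $b$ is unlisted. Define
$$\mathcal K(\tau,\sigma)=\bigl|\{(b,c): r_\sigma(b)<r_\sigma(c),\ r_\tau(b)>r_\tau(c)\}\bigr|+h(|\tau\setminus\sigma|),$$
where $h$ is nondecreasing and $h(0)=0$. The counted pairs are *inversions*.

Taking $h(d)=p\,d(d-1)$ gives the distance $\mathcal K^p$ used by Chierichetti et al. (2018a). Taking $h(d)=p\,d(n-k)$ gives the distance defined by the inversion vectors of Haddadan and Ahmadian (2025, Definition 2.1) with unit weights.

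A *type* consists of a *center* $\sigma$, which is a top-$k$ list of products, and a *decay* $\beta>0$. It draws $\tau$ with probability proportional to $q^{\mathcal K(\tau,\sigma)}$, where $q=e^{-\beta}$. Everything below also holds for the classical Mallows model, where $k=n$ and $\varnothing$ is absent.

**Mixtures and choices.** A mixture has at most $m$ types $(\sigma_t,\beta_t)$, with *shares* $\alpha_t>0$ summing to one. Each customer independently draws a type and then a list. Offered $A\subseteq[n]$, she chooses the first listed item of $A\cup\{\varnothing\}$, or a uniform item of this set if none is listed. We write $\mathcal C(a,A)=\sum_t\alpha_t\mathcal C_t(a,A)$ for the probability that she chooses $a$.

A *link* of a sequence is an ordered pair of consecutive entries. A *run* is a contiguous subsequence.

**Definition 2.1 (Separation).** Let $0<\delta\le1$ and $176m^2\le\ell\le k$. A mixture is *$(\delta,\ell)$-separated* if the following holds for all $s\ne t$ with $|\beta_s-\beta_t|<\delta$: every sequence of $\ell$ distinct products has more than $44m$ links that are not common to $\sigma_s$ and $\sigma_t$.

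Each of the following conditions is sufficient.

- For all such $s,t$, more than $44m$ links of $\sigma_s$ are missing from $\sigma_t$, and $\ell=k$.
- No such $\sigma_s,\sigma_t$ have a common run of $g\ge2$ products, and $\ell\ge(44m+1)g$.
- The decays are pairwise at least $\delta$ apart. The centers are then arbitrary.

Our algorithms know $n,k,h,m,\ell$ and bounds $\alpha_t\ge\alpha$ and $\delta\le\beta_t\le B$. Arithmetic has unit cost.

## 3 Cancelling a type with choice probabilities

In this section we construct combinations of choice probabilities to which selected types contribute nothing. All proofs are in Appendix A.

### 3.1 The Exchange Formula

Fix a type $(\sigma,\beta)$. Let $\nu^a(T)$ be the probability that $a$ is listed and that $T$ is exactly the set of items before it. Put
$$y^a(b)=r_\sigma(b)-\mathbf 1\bigl(r_\sigma(b)<r_\sigma(a)\bigr).$$
For distinct $b,c\in\sigma\setminus\{a\}$, the difference $y^a(c)-y^a(b)$ is a nonzero integer. It equals $1$ exactly when $(b,c)$ is a link of $\sigma$.

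**Lemma 3.1.** We have
$$\nu^a(T)=f\cdot q^{\,r_\sigma(a)+\sum_{b\in T\cap\sigma}y^a(b)},\tag{1}$$
where $f$ depends only on $\beta$, $|T\cap\sigma|$, $|T\setminus\sigma|$ and whether $a\in\sigma$. The probability that $T$ fills the first $|T|$ positions is $f'q^{\sum_{b\in T\cap\sigma}r_\sigma(b)}$, where $f'$ depends only on $\beta$ and the same two counts.

Moreover, let $a\ne b$ be in $\sigma$ with $a\ne\sigma(k)$, let $x\notin\sigma$, and let $a,b,x\notin T$. Then
$$\nu^a(T\cup\{x\})\le q^{\,k+1-y^a(b)}\,\nu^a(T\cup\{b\}).\tag{2}$$

### 3.2 Probes and Filters

Fix distinct products $a,a'$. Unless stated otherwise, $T$ now ranges over subsets of $[n]\setminus\{a,a'\}$. The two *atoms* of type $t$ are the measures $\nu_t^a$ and $\nu_t^{a'}$ on these sets.

A pair $(b,c)$ of other products is *pure* for $t$ if $\sigma_t$ contains both or neither. For $\hat a\in\{a,a'\}$, its *log-odds* under $\nu_t^{\hat a}$ are
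$$L(b,c)=\begin{cases}\beta_t\bigl(y_t^{\hat a}(c)-y_t^{\hat a}(b)\bigr)&\text{if }b,c\in\sigma_t,\\ 0&\text{if }b,c\notin\sigma_t.\end{cases}$$

A set *splits* a pair if it contains exactly one member. A *probe* is a triple $e=(b,c,u)$ with $u\in[0,1]$, and we set
$$\varphi_e(T)=u\,\mathbf 1(b\in T,c\notin T)-(1-u)\,\mathbf 1(c\in T,b\notin T).$$
Let $\psi(x)=1/(1+e^x)$. If $(b,c)$ is pure and $\chi(T)$ does not depend on the membership of $b,c$, then (1) gives
$$\sum_T\chi(T)\varphi_e(T)\nu(T)=\bigl(u-\psi(L(b,c))\bigr)\sum_{T\text{ splits }(b,c)}\chi(T)\nu(T).\tag{3}$$
When $u=\psi(L(b,c))$, we say that the probe *cancels* the atom.

A *filter* $\Lambda$ is a set of probes on disjoint pairs avoiding $a,a'$. Its *response* is
$$R(\Lambda)=\sum_t\alpha_t\sum_T\bigl(\nu_t^a(T)-\nu_t^{a'}(T)\bigr)\prod_{e\in\Lambda}\varphi_e(T).$$
A cancelled atom contributes zero, whatever the other probes are. If $(a,a')$ is a link of $\sigma_t$, then (1) also gives
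$$\nu_t^a-\nu_t^{a'}=(1-q_t)\,\nu_t^a.\tag{4}$$

**Lemma 3.2.** The response is a known linear combination of choice probabilities, on assortments made of $a,a'$ and products of $\Lambda$. The absolute values of its coefficients sum to at most $2^{|\Lambda|+1}$. Changing one value $u$ by $\eta$ changes the response by at most $\eta$.

Call $\lambda$ a *visibility bound* if, for each type, any given run of at most $8m+4$ entries of its center is entirely listed and precedes $\varnothing$ with probability at least $\lambda$.

**Lemma 3.3.** The number $(n+1)^{-(8m+4)}$ is a visibility bound. Let $\lambda$ be any visibility bound, $W$ a run of $\sigma_t$ of length $\ell$, and $(a,a')$ a link of $W$. Take at most $4m+1$ disjoint pairs of products avoiding $a,a'$, with at most one of these products outside $W$. The sets splitting all the pairs have $\nu_t^a$-mass at least
$$V=\frac{\lambda\,e^{-17mB\ell}}{2\,(8m+4)!}.$$

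### 3.3 Frames

A *frame* $(W,\beta)$ consists of distinct products $W=(x_1,\dots,x_\ell)$ and a number $\beta\in[\delta,B]$. It is a guess for a run and the decay of some type. At *pivot* $i$ we take $(a,a')=(x_i,x_{i+1})$, and the frame predicts the log-odds
$$\hat L(x_j,x_{j'})=\beta\bigl(j'-j+\mathbf 1(j<i)-\mathbf 1(j'<i)\bigr).$$
Thus $\delta\le|\hat L|\le B\ell$. We need three definitions, where $F$ is a positive integer.

- A pair in $W\setminus\{a,a'\}$ is *good* for an atom if it is pure and $|L-\hat L|\ge\delta/4$.
- A type is *$F$-removable* at a pivot if each of its atoms has a good pair outside any given set of at most $F$ products.
- Type $t$ *$F$-shadows* the frame if $|\beta_t-\beta|<\delta/2$ and at most $2F+6$ links of $W$ are missing from $\sigma_t$.

A type with decay $\beta/2$ can imitate the frame by spacing its products twice as far apart. The next lemma shows that such an imitation cannot succeed at two distant pivots.

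**Lemma 3.4.** Suppose that type $t$ does not $F$-shadow the frame. If $i\ge2F+9$ and $i'-i\ge2F+9$, then $t$ is $F$-removable at $i$ or at $i'$.

## 4 Learning the mixture from choice data

**Theorem 4.1 (Learning a mixture).** Let $\Gamma=ne^{B\ell}/\delta$ and $0<\varepsilon<1$. For any $(\delta,\ell)$-separated mixture, with probability at least $1-1/n$, UnMiCh finds the number of types and all centers exactly, and all decays and shares within $\varepsilon$. It uses $\Gamma^{O(m)}/(\alpha\varepsilon)^2$ choices from a fixed family of assortments of size at most $8m+4$. Its running time is $(\Gamma^m/\alpha\varepsilon)^{O(m)}$.

In this section $F=8m$, and we drop it from the terminology. Put $D=16m+6$. Since $2D\le44m$, separation implies that *a frame has at most one shadow*.

For an accuracy $0<\xi\le\varepsilon_0$, define
$$\kappa=\frac{\delta e^{-B\ell}}{50},\qquad\varepsilon_0=\frac\kappa\ell,\qquad\gamma=\alpha V\cdot\frac\delta2\Bigl(\frac\kappa2\Bigr)^{4m}\frac{\xi e^{-B}}{24},\qquad\eta=\frac{\gamma}{2^{4m+5}}.$$
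Let $G=(\delta+\eta\mathbb Z)\cap[\delta,B]$. We estimate each required choice probability within $\eta$, and write $\hat R$ for the resulting estimate of $R$.

### 4.1 Testing a Link: LinkTest

A *claim* $(b,c,\rho)$ consists of distinct products $b,c$ and a number $\rho\in G$. It asserts that the type described by the frame has link $(b,c)$ and decay $\rho$. Its probe is $e=(b,c,\psi(\rho))$.

A probe inside $W\setminus\{a,a'\}$ is *admissible* if $u\in\eta\mathbb Z$ and $|u-\psi(\hat L)|\ge\kappa$. Such a probe cannot cancel a type that the frame describes correctly.

> **Algorithm 1: LinkTest.** Input: a frame and a claim.
>
> 1. Use the pivots $i=j(16m+9)$ for $j=1,\dots,2m+5$. A pivot with $\{a,a'\}\cap\{b,c\}\ne\emptyset$ votes no.
> 2. Any other pivot votes yes if there is a $\Lambda$ such that $|\hat R(\{e\}\cup\Lambda\cup\Lambda')|\le\gamma/2$ for every $\Lambda'$. Here $\Lambda$ and $\Lambda'$ each have at most $2m$ admissible probes, and all pairs must be disjoint.
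> 3. Accept if a majority votes yes.

If the claim is true, $e$ cancels the described type and $\Lambda$ can cancel the others. If it is false, $\Lambda'$ can cancel the others and expose the described type.

**Lemma 4.2.**

(a) LinkTest accepts if the frame has no shadow. It also accepts if the shadow $t$ has $(b,c)$ as a link and $|\rho-\beta_t|\le\eta$.

(b) Let $W$ be a run of $\sigma_s$, with $|\beta-\beta_s|\le\varepsilon_0$ and $|\rho-\beta_s|\le3\delta/4$. Suppose that $c\in W$ or $b\in W\setminus\{\sigma_s(k)\}$. LinkTest rejects if $(b,c)$ is not a link of $\sigma_s$, or if $|\rho-\beta_s|\ge\xi/4$.

### 4.2 Assembling the Centers: UnMiCh

A *correct seed* for $s$ is a frame consisting of the first $\ell$ entries of $\sigma_s$ and a $\beta\in G$ within $\eta$ of $\beta_s$. A *challenge* to a frame is a claim with $|\rho-\beta|\le2\delta/3$ of one of three kinds:

1. $b=x_j$ with $j<\ell$, and $c\ne x_{j+1}$;
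2. $c=x_j$, and either $j=1$ or $b\ne x_{j-1}$;
3. $(b,c)$ is a link of $W$, and $|\rho-\beta|\ge\varepsilon_0/2$.

> **Algorithm 2: UnMiCh.** Steps 1–4 use $\xi=\varepsilon_0$.
>
> 1. *Seed.* Build a list of frames containing a correct seed for each type (Appendix A.2).
> 2. *Screen.* Discard each frame for which LinkTest accepts a challenge. Call the others *survivors*.
> 3. *Prune.* Discard $(W,\beta)$ if, for some $1\le j\le D$, the sequence $(x_{j+1},\dots,x_\ell)$ is a prefix of a survivor whose decay is within $2\varepsilon_0$ of $\beta$. Among remaining frames with the same $W$ and decays within $2\varepsilon_0$, keep one.
> 4. *Extend.* Grow each sequence to length $k$. Use its last $\ell$ entries and $\beta$ as the frame, and let $b$ be its last entry. Append the product $c$ for which some claim $(b,c,\rho)$ with $|\rho-\beta|\le2\varepsilon_0$ is accepted.
> 5. *Estimate.* Refine the decays with LinkTest, and fit the shares by a linear program.

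### 4.3 Active Learning

**Theorem 4.3 (Near-linear sample complexity).** Suppose in addition that, at every decay $\beta\ge\delta/2$, a list has the same items as its center with probability at least $\lambda_0$. Then there is $C_0=C_0(m,\ell,\delta,B,\alpha,\varepsilon,\lambda_0)$ such that an adaptive version of UnMiCh achieves the same recovery guarantee with
$$C_0\,(n+k\log n)\log n$$
choices. Its assortments have size at most $C_0$, and its running time is $C_0n^{O(1)}$ with an absolute exponent.

The hypothesis holds with $\lambda_0=1$ in the classical model, and with $\lambda_0=\lambda_0(\delta,p)>0$ when $h(d)=p\,d(n-k)$ and $p>0$.

For $k=n$, this is optimal up to a factor $O(\log n)$. There are $n!$ possible centers, and a choice from a bounded assortment carries $O(1)$ bits.

## 5 What choice data can identify

We now drop separation, and all bounds on the decays and shares.

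**Theorem 5.1 (Arbitrary mixtures).** Let $k\ge200m^3$. Suppose that two mixtures of at most $m$ types have the same choice probabilities on all assortments of size at most $8m+2$. Then for each type $(\sigma,\beta)$ of either mixture, the other has a type $(\sigma',\beta)$ such that at most $60m^2$ links of $\sigma$ are missing from $\sigma'$.

The next theorem shows that $60m^2$ cannot be replaced by zero. It also shows that the cost in Theorem 4.1 must be exponential in $B\ell$, and that its degree in $1/\delta$ must grow linearly with $m$.

**Theorem 5.2 (Lower bounds).** The following hold for adaptive learners that use arbitrary assortments and succeed with probability $2/3$.

(a) For every $k\ge4$ and $\beta>0$, there are two mixtures of twelve types of decay $\beta$ with no center in common and identical choice probabilities.

(b) For $704\le\ell\le k$, finding the centers of a $(\delta,\ell)$-separated mixture of two types with equal shares can require $e^{B\ell/102}/(2k^3)$ choices.

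(c) Fix $n,k,m$ and let $\delta\to0$. Estimating $m$ decays that are at least $\delta$ apart to within $\delta/3$ can require $\Omega(\delta^{-(2m-1)})$ choices.

## 6 Conclusion

One choice per customer determines a Mallows mixture except for near-duplicate types, and long shared stretches govern the worst-case cost of learning it.

Our results do not cover very short lists, an unknown tie penalty $h$, or the product-specific weights of the generalized model. Unknown weights need a further assumption even when complete rankings are observed. Indeed, the last nontrivial coordinate of the inversion vector is an independent Bernoulli variable, so two types differing only in its weight mix to a single type. Finding the right assumption remains open.

## A Missing proofs and details

### A.1 Missing proofs from Section 3

We use two elementary facts.

*Swapping.* Suppose $r_\sigma(b)<r_\sigma(c)$ and $r_\tau(b)>r_\tau(c)$. Exchanging $b$ and $c$ in $\tau$ lowers $\mathcal K$ by at least one. It removes their inversion, does not increase the total number of their inversions with any third item, and does not increase $|\tau\setminus\sigma|$.

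*Runs.* Let $H$ be a run of $\sigma$. Condition on $H$ being listed and on the positions of all other items. Each other item compares in the same way with all of $H$ under $\sigma$. Hence the order of $H$ has the classical Mallows law.

**Proof of Lemma 3.1.** Let $i=|T\cap\sigma|$ and $d=|T\setminus\sigma|$. Consider a list that begins with $T$ and then $a$. The number of inversions $(b,c)$ with $c\in T$ and $b\notin T$ is
$$\sum_{c\in T\cap\sigma}r_\sigma(c)-\frac{i(i+1)}2+d(k-i).$$
The number with $c=a$ is
$$r_\sigma(a)-1-|\{b\in T\cap\sigma:r_\sigma(b)<r_\sigma(a)\}|.$$
The rest of $\mathcal K$ consists of inversions inside $T$, inversions outside $T\cup\{a\}$, and $h$. Its weight, summed over all orders of $T$ and all continuations, depends only on $\beta,i,d$ and whether $a\in\sigma$. This proves (1). Omitting $a$ gives the second formula.

For (2), let $z=\sigma(k)$, so $y^a(z)=k$. Let $T'=T$ if $z\notin T$, and otherwise obtain $T'$ by replacing $z$ with $b$. Swapping $x$ and $z$ gives
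$$\nu^a(T'\cup\{x\})\le q\,\nu^a(T'\cup\{z\}).$$
By (1), there is a $Q>0$ with
$$\nu^a(T\cup\{x\})=Q\,\nu^a(T'\cup\{x\}),\qquad\nu^a(T\cup\{b\})=Q\,q^{y^a(b)-k}\,\nu^a(T'\cup\{z\}).$$
Combining these proves (2). ∎

**Proof of Lemma 3.2.** Write $z_b=\mathbf 1(b\notin T)$. Then
$$\varphi_e=uz_c-(1-u)z_b+(1-2u)z_bz_c,$$
and the absolute values of these coefficients sum to at most $2$. Expand $\prod_e\varphi_e$ into monomials $\prod_{b\in S}z_b$. The response of such a monomial is
$$\mathcal C(a,S\cup\{a,a'\})-\mathcal C(a',S\cup\{a,a'\}),$$
because the terms from uniform tie-breaking cancel.

For the last assertion, $|\varphi_e|\le1$, the function $\varphi_e$ is $1$-Lipschitz in $u$, and the two atoms of a type have total mass at most one. ∎

**Proof of Lemma 3.3.** Let $H$ be a run of $\sigma_t$ and $J=N\setminus\sigma_t$. Complete $\tau$ to a ranking by appending the unlisted items in uniformly random order. Let $Q$ be the set of the first $|H|$ members of $H\cup J$ in this ranking.

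For any possible value $Q_0$, swapping $Q_0\setminus H$ with $H\setminus Q_0$ along a fixed matching shows that $\mathbb P[Q=H]\ge\mathbb P[Q=Q_0]$. Thus $\mathbb P[Q=H]\ge(n+1)^{-|H|}$. When $Q=H$, all $|N|-k$ items of $J$ follow $H$, so $H$ is listed and precedes $\varnothing$. This gives the visibility bound.

Suppose next that all $j\le4m+1$ pairs lie in $W$. Choose a run $H$ of $W$ that contains $a,a'$ and has $v=2j+2$ entries. At most $2j$ transpositions within $W\setminus\{a,a'\}$ move the pairs onto $H\setminus\{a,a'\}$. By (1), each changes masses by a factor of at most $e^{B\ell}$.

With probability at least $\lambda$, the run $H$ is listed and precedes $\varnothing$. Given this, each order of $H$ has probability at least $e^{-Bv^2/2}/v!$. One such order lists one member of each pair, then $a$, then the rest. The required mass is therefore at least
$$\lambda e^{-(12m+4)B\ell}/(8m+4)!.$$

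Finally, suppose that one pair has $b\in W$ and $c\notin W$. Apply the last bound with $c$ replaced by an unused $b'\in W$. Exchanging $b$ and $b'$ groups the splitting sets into couples. In each couple exactly one set splits $(b,c)$, and by (1) it carries at least a fraction $e^{-B\ell}/2$ of the couple's mass. This gives $V$. ∎

**Proof of Lemma 3.4.** Suppose that $t$ is not $F$-removable at $i$. Then one of its atoms has no good pair outside some set of at most $F$ products. Two products of $W\setminus\{a,a'\}$ that are both outside $\sigma_t$ form a good pair, since $L=0$ and $|\hat L|\ge\delta$. So there is a set $X_i\supseteq\{a,a'\}$ with $|X_i|\le F+3$ such that $W\setminus X_i\subseteq\sigma_t$ and
$$|L-\hat L|<\delta/4\quad\text{on all pairs in }W\setminus X_i.\tag{5}$$

*Case 1: $|\beta_t-\beta|<\delta/2$.* A link of $W$ avoiding $X_i$ has $\hat L=\beta$ and $L=j\beta_t$ for an integer $j$. By (5), $|j-1|\beta_t<3\delta/4$. Hence $j=1$, and it is a link of $\sigma_t$. At most $2F+6$ links meet $X_i$, so $t$ $F$-shadows the frame, a contradiction.

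*Case 2: $|\beta_t-\beta|\ge\delta/2$.* Suppose that $t$ is not $F$-removable at $i'$ either. Outside $X_i\cup X_{i'}$, choose $b$ before $x_i$ in $W$, and $c$ strictly between $x_{i+1}$ and $x_{i'}$. The spacing of the pivots allows this.

The two values of $\hat L(b,c)$ differ by $\beta$. At either pivot,
$$L(b,c)=\beta_t\bigl(r_{\sigma_t}(c)-r_{\sigma_t}(b)+\theta\bigr),$$
where $\theta$ is zero or the sign of $r_{\sigma_t}(c)-r_{\sigma_t}(b)$. So the two values of $L$ differ by $j\beta_t$ with $j\in\{-1,0,1\}$. Now (5) gives $|\beta-j\beta_t|<\delta/2$. This fails for $j\le0$ because $\beta\ge\delta$, and for $j=1$ by the case assumption. ∎

### A.2 Missing proofs and details from Section 4

Since $|\psi'(x)|\ge e^{-|x|}/4$ and $\psi$ is monotone, for $0<d\le1/4$ we have
$$|x-x'|\ge d\quad\Longrightarrow\quad|\psi(x)-\psi(x')|\ge d\,e^{-|x|}/6.\tag{6}$$
Thus a good pair has $|\psi(L)-\psi(\hat L)|\ge2\kappa$, and its cancelling probe is admissible after $u$ is rounded down to $\eta\mathbb Z$.

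By Lemma 3.2, for a filter of at most $4m+1$ probes, estimation error and changes of at most $\eta$ in the values $u$ together alter the response by at most
$$2^{4m+2}\eta+(4m+1)\eta\le\gamma/4.\tag{7}$$

**Proof of Lemma 4.2.** Call a pivot *clean* if it avoids $b,c$ and every type other than the shadow is removable there. By Lemma 3.4, at most $m+2$ of the $2m+5$ pivots are not clean. It therefore suffices to determine the vote of a clean pivot. At such a pivot we can choose good pairs greedily, since at most $8m$ products are already in use at any step.

(a) Choose disjoint good pairs avoiding $b,c$, one for each atom of each type other than the shadow. Let $\Lambda$ consist of their rounded cancelling probes. If there is a shadow $t$, then $(b,c,\psi(\beta_t))$ cancels both its atoms, and $|\psi(\rho)-\psi(\beta_t)|\le\eta$. With exact values the response is zero for every $\Lambda'$. By (7), the pivot votes yes.

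(b) Here $s$ is the shadow. Given any $\Lambda$, choose $\Lambda'$ on good pairs so that it cancels every other type exactly. For type $s$, all pairs in $W$ satisfy $|L-\hat L|\le\varepsilon_0\ell=\kappa$. So each probe of $\Lambda\cup\Lambda'$ has $|u-\psi(L)|\ge\kappa/2$.

Let $M_b$ be the $\nu_s^a$-mass of the sets that split all pairs of $\Lambda\cup\Lambda'$ and contain $b$ but not $c$. Define $M_c$ symmetrically. Lemma 3.3 gives $M_b+M_c\ge V$. Put $L^*=\log(M_b/M_c)\in[-\infty,\infty]$. By (3) and (4), the response equals
$$\alpha_s(1-q_s)\prod_{\Lambda\cup\Lambda'}\bigl(u-\psi(L)\bigr)\cdot\bigl(\psi(\rho)-\psi(L^*)\bigr)(M_b+M_c).\tag{8}$$

There are three cases.

- If $b,c\in\sigma_s$, then $L^*$ is a nonzero integer multiple of $\beta_s$. It equals $\beta_s$ exactly when $(b,c)$ is a link.
- If $c\notin\sigma_s$, then $b\in W\setminus\{\sigma_s(k)\}$, and (2) gives $L^*\ge2\beta_s$.
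- If $b\notin\sigma_s$, then $c\in W$, and (2) gives $L^*\le-\beta_s$.

Inequality (2) applies because $a'$ follows $a$ in $\sigma_s$. In each case the hypotheses imply $|\rho-L^*|\ge\xi/4$.

By (6) and $1-q_s\ge\delta/2$, expression (8) has absolute value at least $\gamma$. Rounding $\Lambda'$ makes it admissible, and then (7) gives $|\hat R|\ge3\gamma/4$. The pivot votes no. ∎

**Proof of Theorem 4.1.** Take $\lambda=(n+1)^{-(8m+4)}$, and assume that all estimates have the required accuracy.

*Step 1.* Enumerate the following guesses:

- a value $\beta\in G$ and a pivot;
- the positions in $W$ and the values $u$ of a filter $\Lambda$ of at most $2m$ probes;
- the entries of $W$ at position $1$, at the positions used by the pivot or by $\Lambda$, and at the positions immediately after those.

Fill in the other entries from left to right. A missing $x_{j+1}$ is the unique unused product $c$ with
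$$\bigl|\hat R\bigl(\Lambda\cup\{(x_j,c,\psi(\beta))\}\bigr)\bigr|\le\gamma/2.$$
Abandon the guess if there is no unique such product. The displayed set is a filter, since $x_{j+1}$ would have been guessed if $x_j$ were used by the pivot or by $\Lambda$.

For each type $s$, Lemma 3.4 gives a guess that agrees with a correct seed and in which $\Lambda$ consists of rounded cancelling probes for all other types. For this guess, the true successor gives $|\hat R|\le\gamma/4$ by (7). Every other $c$ gives $|\hat R|\ge3\gamma/4$ by (7) and the analysis of (8). So the correct seed is produced.

*Step 2.* By Lemma 4.2(b), correct seeds survive.

Conversely, let $(W,\beta)$ survive. Every frame has a challenge, so by Lemma 4.2(a) it has a shadow $t$. Choose $\rho\in G$ within $\eta$ of $\beta_t$; then $|\rho-\beta|\le2\delta/3$. For each link $(b,c)$ of $\sigma_t$, the claim $(b,c,\rho)$ is accepted, and so it is not a challenge.

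Since $W$ shares a link with $\sigma_t$, the third kind of challenge gives $|\beta-\beta_t|\le\varepsilon_0$. By the second kind, if $x_j$ has a predecessor in $\sigma_t$, then $j>1$ and the predecessor is $x_{j-1}$. By the first kind, if $j<\ell$ and $x_j$ has a successor in $\sigma_t$, it is $x_{j+1}$. Following predecessors and then successors, we obtain
$$W=(z_1,\dots,z_d,\sigma_t(1),\dots,\sigma_t(\ell-d)),\qquad z_1,\dots,z_d\notin\sigma_t.$$
The *offset* $d$ is at most $D$ because $t$ is a shadow.

*Step 3.* A survivor with positive offset is discarded by comparison with the correct seed of its shadow.

Suppose that a survivor $W$ with offset zero and shadow $s$ is discarded, using shift $j$ and a survivor with offset $d$ and shadow $t$. Then $\sigma_s(j+d+i)=\sigma_t(i)$ for $1\le i\le\ell-j-d$. Hence at most $2D$ links of $W$ are not common to the two centers. Also $|\beta_s-\beta_t|\le4\varepsilon_0<\delta$. Separation gives $s=t$, which is impossible because $j+d\ge1$.

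Distinct types with the same first $\ell$ entries have decays at least $\delta$ apart. So exactly one frame per type is kept.

*Step 4.* By induction, each frame is a run of $\sigma_s$ that ends before $\sigma_s(k)$. By Lemma 4.2, the true successor is accepted and no other product is.

*Step 5.* Put $\zeta=\varepsilon\delta(\kappa/2)^{2m}V/2^{2m+4}$. For any event $E$ and constant $\mu$,
$$|\partial_\beta\mathbb P[E]|=|\mathrm{Cov}(\mathbf 1_E,\mathcal K)|\le\mathbb E|\mathcal K-\mu|.$$
Let $\Theta$ bound $\inf_\mu\mathbb E|\mathcal K-\mu|$ for all $\beta\in[\delta,B]$. We may take $\Theta=k\log(n+1)/\delta$. Indeed, the entropy of a list is $\beta\,\mathbb E\mathcal K+\log Z\le k\log(n+1)$, and the normalizer $Z$ is at least one.

Run LinkTest with $\xi=\min(\varepsilon_0,\varepsilon,\zeta/\Theta)$ on the first link of each frame kept in Step 3, over all $\rho$ with $|\rho-\beta|\le2\varepsilon_0$. By Lemma 4.2, some $\rho$ is accepted, and every accepted $\rho$ is within $\xi/4$ of the true decay. Using it changes that type's choice probabilities by at most $\zeta/4$.

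We can sample from a known type efficiently. After $i$ center items and $d$ other items have been listed, the total weight of the continuations satisfies
$$Z_{i,d}=(1+q+\dots+q^{k-i-1})\,Z_{i+1,d}+(|N|-k-d)\,q^{k-i}\,Z_{i,d+1},\tag{9}$$
with $Z_{i,d}=q^{h(d)}$ when $i+d=k$. Lists can thus be drawn one position at a time.

Consider all assortments of size at most $8m+4$ inside the first $\ell$ entries of some center. Estimate $\mathcal C$ on them within $\zeta$ from choices, and each $\mathcal C_t$ within $\zeta$ by simulation. Choose $\hat\alpha$ in the simplex to minimize the largest discrepancy. The true shares have discrepancy at most $2\zeta$, so on these assortments
$$\Bigl|\sum_t(\hat\alpha_t-\alpha_t)\,\mathcal C_t(a,A)\Bigr|\le4\zeta.$$
For each $s$, apply a filter of at most $2m$ probes on good pairs in its first frame that cancels all other types. Lemmas 3.2 and 3.3 give
$$|\hat\alpha_s-\alpha_s|\cdot\frac\delta2\Bigl(\frac\kappa2\Bigr)^{2m}V\le2^{2m+3}\zeta.$$
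Hence $|\hat\alpha_s-\alpha_s|\le\varepsilon$.

*Complexity.* All accuracies are at least $\alpha\varepsilon\,\Gamma^{-O(m)}$. There are $n^{O(m)}$ assortments of size at most $8m+4$, so Hoeffding's inequality and a union bound give the sample bound. Each enumeration ranges over $O(m)$ products, positions and grid values, which gives the time bound. ∎

**Proof of Theorem 4.3.** Now $\lambda_0$ is a visibility bound. So the value of $\eta$ in Steps 1–4 is independent of $n$ and $k$. A call to LinkTest uses only assortments inside $W\cup\{b,c\}$, and therefore costs $C_0\log n$ choices. We allow $C_0$ to grow from line to line.

*Finding candidates.* We adapt the tournament of Haddadan and Ahmadian by keeping several winners. Put $\omega=\alpha\lambda_0\delta/2$. If $x$ is the first entry of $\sigma_s$ that lies in $A$, then $\mathcal C(x,A)\ge\omega$. Indeed, when a list has the same items as $\sigma_s$, the product $x$ precedes all later entries of $\sigma_s$ with probability at least $1-q_s$.

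Place the products at the leaves of a balanced binary tree. At each internal node, offer the winners of its children $C_0\log n$ times, and keep the products chosen with frequency at least $\omega/2$. There are at most $2/\omega$ of them. With high probability, the root keeps the first remaining entry of every center. Deleting a product requires recomputing $O(\log n)$ nodes.

For Step 1, branch over the winners at the root, delete the selected one, and repeat to depth $\ell$. Pair each sequence with each $\beta\in G$. This gives at most $C_0$ frames, including all correct seeds. Screening them costs $C_0n\log n$ choices.

In Step 4, keep a copy of the tree for each type, delete its known prefix, and test only the winners at the root. This costs $C_0k\log^2n$ choices. Fresh samples and a union bound control all failure probabilities.

*Step 5.* Let $Z(\beta)$ be the normalizer, and $Z_0(\beta)$ the classical Mallows normalizer on $k$ items. By hypothesis, $Z_0\le Z\le Z_0/\lambda_0$ for $\beta\ge\delta/2$. The second derivative of $\log Z_0$ is a sum of $k$ variances of truncated geometric variables, so it is $O_\delta(k)$. For $\beta\ge\delta$, $|z|\le\delta/2$ and $\mu=-(\log Z_0)'(\beta)$, it follows that
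$$\mathbb E\,e^{z(\mathcal K-\mu)}=e^{-z\mu}\frac{Z(\beta-z)}{Z(\beta)}\le\lambda_0^{-1}e^{O_\delta(kz^2)}.$$
Taking $z=\pm\delta/(2\sqrt k)$ shows that we may use $\Theta=C_0\sqrt k$. Step 5 involves at most $C_0$ assortments, so it costs $C_0k\log n$ choices.

*The case $h(d)=p\,d(n-k)$.* Put $M=n-k+1$. By (9), the lists with $d$ items outside the center have total weight at most
$$Z_0\cdot\Bigl(\frac{Mq^{p(M-1)}}{1-q}\Bigr)^dq^{d^2}.$$
For $q\le e^{-\delta/2}$, the fraction is bounded in terms of $\delta$ and $p$. Summing over $d$ bounds $Z/Z_0$. ∎

### A.3 Missing proofs from Section 5

**Proof of Theorem 5.1.** Fix a type $s$ of the first mixture. Use the frame $(\sigma_s,\beta_s)$, with $\ell=k$ and $F=26m^2$. Consider the finitely many numbers $j\beta_t$, where $|j|\le k$ is an integer and $t$ belongs to either mixture. Choose $\delta\le1$ so that any two distinct ones differ by at least $\delta$. Then a pure pair is good exactly when $L\ne\hat L$, and any $F$-shadow has decay $\beta_s$.

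Since $2F+6\le60m^2$, it suffices to show that the second mixture has an $F$-shadow. Suppose that it has none.

We first choose a pivot $i\in[2F+9,k-1]$ at which every type of either mixture that is not an $F$-shadow is $F$-removable, and $(a,a')$ is a link of every $F$-shadow. By Lemma 3.4 and the definition of a shadow, each type excludes at most $2F+9$ pivots. Since $k>(2m+1)(2F+9)$, such a pivot exists.

Next we mark some atoms of the first mixture. Start with $X=\emptyset$. Suppose an unmarked atom has no good pair outside $X\cup Y$, for some $Y$ with $|Y|\le8m$. Then mark it and add $Y$ to $X$. At most one product of $W\setminus(X\cup\{a,a'\})$ lies outside its center; add that product as well. Repeat while possible.

At the end, $|X|\le2m(8m+1)\le18m^2$. For a marked atom, every pair in $W\setminus(X\cup\{a,a'\})$ is pure and has $L=\hat L$. Its type is therefore not $F$-removable, so it is an $F$-shadow and has $(a,a')$ as a link. Both atoms of that type have the same log-odds, and so both are marked. The atoms of $s$ are marked, since they have no good pairs.

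Every unmarked atom of the first mixture has a good pair outside $X$ and any $8m$ further products. The same holds for every atom of the second mixture, since $|X|+8m\le F$. We can thus greedily choose a filter $\Lambda$ of at most $4m$ probes on good pairs outside $X$ that cancels all these atoms.

The response of the second mixture is zero. By (3) and (4), the response of the first is
$$(1-q_s)\prod_\Lambda\bigl(u-\psi(\hat L)\bigr)\sum_{t\text{ marked}}\alpha_t\,\nu_t^a\bigl(\{T:T\text{ splits every pair of }\Lambda\}\bigr).$$
The product is nonzero because the pairs are good. All terms of the sum are nonnegative, and the term of $s$ is positive by Lemma 3.3. So the two responses differ, contradicting Lemma 3.2. ∎

**Proof of Theorem 5.2.**

(a) Permute the first four entries of a fixed center. Let one mixture be uniform on the even permutations and the other on the odd ones. Fix $A$ and $a\in A\cup\{\varnothing\}$. At least three of the four products differ from $a$, and two of those are both inside or both outside $A$. Exchanging their labels preserves $(a,A)$ and exchanges the two mixtures. So $\mathcal C(a,A)$ is the same for both.

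(b) Let $g=\lfloor\ell/89\rfloor\ge\ell/102$, and give every type decay $B$. Cut a list into blocks $U_1U_2U_3$ with $|U_2|=g-1$ and $|U_1|,|U_3|\ge2$. Write a bar for reversal, and compare the equal mixtures on
$$\{U_1U_2U_3,\ \bar U_1U_2\bar U_3\}\qquad\text{and}\qquad\{U_1U_2\bar U_3,\ \bar U_1U_2U_3\}.$$
In each mixture the longest common run is $U_2$, so both are $(\delta,\ell)$-separated.

Let $a\in N$ and $T\subseteq N\setminus\{a\}$. By (1), $\nu^a(T)$ does not depend on the order of $U_3$ when $T\cup\{a\}$ misses $U_3$. It does not depend on the order of $U_1$ when $U_1\subseteq T$. In both cases the two mixtures give the event the same probability. In every other case, some $c\in U_3$ precedes some $b\in U_1$.

Such $b$ and $c$ are at least $g$ positions apart in each center. By Lemma 3.1, the first $j$ positions contain $c$ but not $b$ with probability at most $e^{-Bg}$. Summing over $j,b,c$, the exceptional event has probability at most $\pi=k^3e^{-Bg}/4$ under each type.

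For any assortment, the probabilities that its options win as listed items thus differ between the mixtures by at most $2\pi$ in total. Tie-breaking adds at most another $2\pi$. So one choice has total variation distance at most $2\pi$. By coupling, $Q$ adaptive choices have distance at most $2\pi Q$. This must be at least $1/3$, which gives the bound.

(c) We use moment matching, as in the lower bound of Liu and Moitra (2018). Fix one center. For $0\le j\le2m-1$, give the decay $1+j\delta$ the share $\binom{2m-1}{j}/2^{2m-2}$. Even $j$ form one mixture and odd $j$ the other.

The difference between their probabilities of any list is a constant multiple of a finite difference of order $2m-1$ of a smooth function of $\beta$. It is therefore $O(\delta^{2m-1})$. Estimates within $\delta/3$ distinguish the two mixtures, so $\Omega(\delta^{-(2m-1)})$ customers are needed, even if their whole lists are observed. ∎
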